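\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mb}{\mathsf{B}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ms}{\mathsf{S}}
\newcommand{\oY}{\mathring{Y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\renewcommand\labelitemi{--}

\title{The Iterates of the Inertial Newton Algorithm Converge:\\ Sharp Step-size Exponent and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

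\begin{document}
\maketitle

\begin{abstract}
We study the inertial Newton algorithm INNA with mini-batches on non-smooth non-convex losses that are locally definable in a polynomially bounded o-minimal structure, a class containing the usual deep learning losses. Castera, Bolte, F\'evotte and Pauwels showed that the accumulation points of bounded runs are critical. We prove that bounded runs converge almost surely to a single critical point for all non-summable step-sizes in $O(k^{-a})$ with $a>1/2$, and that this fails for $a=1/2$. We also obtain rates for the algorithm itself. In particular, with step-sizes $k^{-a}$ and $a\le 1/2$, the loss converges at the rate $O(k^{-a+\epsilon})$ for every $\epsilon>0$, whatever the dimension and the \L ojasiewicz exponent. The same results hold for the stochastic subgradient method. To our knowledge, the best previous results on general losses of this type were deterministic and required $a$ close to $1$, and those for stochastic methods on analytic losses required $a>2/3$. The main tool is a new descent inequality, valid on time windows of every length.
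\end{abstract}

\section{Introduction}

When a non-smooth network is trained with mini-batches, do its weights eventually stop moving? Or can they wander forever along a continuum of critical points while the loss appears to have settled? We answer this question for the inertial Newton algorithm (INNA) of \citet{castera}, and along the way for stochastic gradient descent (SGD). Let us first review what is known.

INNA discretizes the dynamics with Hessian damping of \citet{alvarez}. The main theorem of \citet{castera} states that, for tame losses and bounded iterates, the loss values converge and each accumulation point is $D$-critical, that is, critical for the sum of the Clarke subdifferentials of the terms of the loss. It is the counterpart of the result of \citet{davis} for SGD. It gives neither convergence of the iterates nor a rate; the authors obtain those only in continuous time. Beyond accumulation points, two directions have been pursued for related methods:
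\begin{itemize}
\item keeping the noise, and assuming that the loss is smooth,
\item keeping the non-smoothness, and removing the noise.
\end{itemize}
Consider step-sizes $\gamma_k=k^{-a}$. In the first direction, the \L ojasiewicz inequality gives convergence of the iterates for $a>3/4$ \citep{tadic} and for $a>2/3$ \citep{dereich}; see also \citet{qiu} for momentum methods. In the second direction this inequality is not enough \citep{rios}. Using Lipschitz stratifications, \citet{lai} proved that bounded sequences of the deterministic subgradient method converge for steps of order $1/k$, in polynomially bounded structures. Their error terms are summable only when $a$ exceeds a threshold that depends on the function. \citet{chzhen} gave another proof, together with stationarity rates whose exponent deteriorates with the number of dimensions present in the stratification.

We treat noise, non-smoothness and inertia together, and we prove convergence of the iterates for every $a>1/2$. This range cannot be enlarged. As far as we know, it is new even for the deterministic subgradient method, and even for SGD on polynomials.

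Our approach rests on one inequality. Let $z_k$ be the state of the algorithm, $f$ its energy and $t_k=\gamma_0+\dots+\gamma_{k-1}$. We show that for every small $\delta>0$ and all $i<j$,
\begin{equation}\label{eq:intro}
\underbrace{f(z_j)-f(z_i)}_{\text{Change of energy}}+\underbrace{b\,\frac{\|z_j-z_i\|^2}{t_j-t_i}}_{\text{Dissipation}}\ \le\ \underbrace{C\,\gamma_i^{1-2\delta}\,(t_j-t_i)^{\delta}}_{\text{Noise and discretization}} .
\end{equation}
The error is almost that of a single step, and it barely grows with the window. We can thus use windows of length comparable to $t_i$, which is what gives the exponent $1/2$. The idea of bringing Lipschitz stratifications to subgradient methods is due to \citet{lai}. Both they and \citet{chzhen} follow the iterates from one stratum to the next. We instead rescale a worst window and pass to the limit, using the uniform stratifications of \citet{hy} and a summation argument in the manner of \citet{young}.

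Section~\ref{sec:frame} sets up the framework. Section~\ref{sec:conv} states the main result and establishes the descent inequality. Section~\ref{sec:rates} derives convergence and rates from it, and Section~\ref{sec:ex} shows that the exponents are sharp.

\section{INNA and its Functional Framework}\label{sec:frame}

We first describe the losses that we consider, and then the algorithm.

\subsection{Tame Losses and their Generalized Gradients}

We fix a \emph{polynomially bounded} o-minimal structure on the real field, and \emph{definable} refers to this structure. The semi-algebraic sets and the globally subanalytic sets are the main examples. We use the standard facts on cell decomposition, dimension and uniform finiteness, for which we refer to \citet{vdm}. Recall also that if a definable function $\phi$ tends to $0$ at $0$, then $|\phi(s)|<|s|^\kappa$ for some $\kappa>0$ and all small $s\neq0$.

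\begin{definition}[Tame pair]\label{def:pair}
Let $f:\R^d\to\R$ be locally Lipschitz, and let $D:\R^d\rightrightarrows\R^d$ be locally bounded, with closed graph and nonempty convex values. We call $(f,D)$ a tame pair if, for every open ball $\U$, the function $f|_\U$ is definable and $\U$ has a finite partition into definable $C^1$ submanifolds $\M$ on which $f$ is $C^1$ and
\begin{equation}\label{eq:proj}
\langle v,u\rangle=\mathrm{d}(f|_\M)(x)\,u\qquad\text{for all }x\in\M,\ u\in T_x\M,\ v\in D(x).
\end{equation}
A point $x$ is $D$-critical if $0\in D(x)$.
\end{definition}

If $f$ is locally Lipschitz and definable on each ball, then $f$ and its Clarke subdifferential $\partial f$ form a tame pair, by the projection formula of \citet{bdls}. One may also take for $D$ the convex hull of a definable conservative field of $f$, which models backpropagation \citep{bp21}. Sums of tame pairs are tame pairs, as one sees by refining the partitions. By \eqref{eq:proj} and the definable Sard theorem on each $\M$, the function $f$ takes finitely many values on the $D$-critical points of a bounded set.

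Networks built from ReLU, max-pooling, sigmoid, tanh or softplus units, with a quadratic or a soft-max cross-entropy loss, are globally subanalytic on each ball. They are therefore covered.

\subsection{The Algorithm}

Let $(\J_n,D_n)$, $n=1,\dots,N$, be tame pairs on $\R^P$, and set $\J=\sum_n\J_n$ and $D\J=\sum_nD_n$. The choice of \citet{castera} is $D_n=\partial\J_n$. Given $\alpha,\beta>0$, an initial point $(\theta_0,\psi_0)$ and mini-batches $\mb_k\subset\{1,\dots,N\}$, the algorithm is
\begin{equation}\label{eq:inna}
\text{(INNA)}\qquad
\begin{cases}
v_k\in\sum_{n\in\mb_k}D_n(\theta_k),\qquad w_k=(\alpha-\frac1\beta)\theta_k+\frac1\beta\psi_k,\\
\theta_{k+1}=\theta_k-\gamma_k(w_k+\beta v_k),\\
\psi_{k+1}=\psi_k-\gamma_kw_k.
\end{cases}
\end{equation}
We work with $z_k=(\theta_k,w_k)$, which is a linear change of variables. Since
\begin{equation}\label{eq:w}
w_{k+1}=w_k-\gamma_k\big(\alpha w_k+(\alpha\beta-1)v_k\big),
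\end{equation}
the algorithm becomes
\begin{equation}\label{eq:A}
z_{k+1}=z_k-\gamma_kA\begin{pmatrix}v_k\\ w_k/(1+\alpha\beta)\end{pmatrix},\qquad
A=\begin{pmatrix}\beta I&(1+\alpha\beta)I\\(\alpha\beta-1)I&\alpha(1+\alpha\beta)I\end{pmatrix}.
\end{equation}
The matrix $A$ is not symmetric, but $\langle A(x,y),(x,y)\rangle=\beta\|x+\alpha y\|^2+\alpha\|y\|^2$ is positive definite.

\section{Convergence Results for the Iterates}\label{sec:conv}

\subsection{Main Result: Bounded Runs of INNA Converge}

Let $\F_k$ be the $\sigma$-field generated by $(\mb_l,v_l)_{l<k}$, and let $t_k=\sum_{l<k}\gamma_l$.

\begin{assumption}[Sampling and step-sizes]\label{ass}
Each $\mb_k$ is independent of $\F_k$, and $\mathbb{P}(n\in\mb_k)=\pi>0$ for all $n$ and $k$. The step-sizes are deterministic and positive, $t_k\to\infty$, and $\gamma_k=O(k^{-a})$ for some $a\in(0,1)$.
\end{assumption}

Steps of order $1/k$ satisfy this condition for every $a<1$. No monotonicity is required.

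\begin{theorem}[Convergence and rates for INNA]\label{th:main}
Let $(\J_n,D_n)_{n\le N}$ be tame pairs, and let $\alpha,\beta,M>0$ and $\pi\in(0,1]$. There exists $p>1$, depending only on these data, with the following property. Under Assumption~\ref{ass}, almost surely on the event $\{\sup_k\|(\theta_k,\psi_k)\|\le M\}$, for every $r\in(0,p]$ such that $r<a/(1-a)$:
\begin{enumerate}
\item[(i)] every accumulation point $\bar\theta$ of $(\theta_k)$ satisfies $0\in D\J(\bar\theta)$, the values $\J(\theta_k)$ have a limit $\bar\J$, and
\[|\J(\theta_k)-\bar\J|+\|w_k\|^2=O(t_k^{-r});\]
\item[(ii)] if $a>1/2$, then $(\theta_k,\psi_k)$ converges to a point $(\bar\theta,\bar\psi)$ with $\bar\psi=(1-\alpha\beta)\bar\theta$. In this case one can take $r>1$, and
\[\|(\theta_k,\psi_k)-(\bar\theta,\bar\psi)\|=O\big(t_k^{-(r-1)/2}\big).\]
\end{enumerate}
\end{theorem}

The constants in $O(\cdot)$ are random. For $\gamma_k=\gamma_0(k+1)^{-a}$ with $a<1$, and any $\epsilon>0$, the theorem gives
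\begin{equation}\label{eq:rates}
|\J(\theta_k)-\bar\J|=O\big(k^{-a+\epsilon}+k^{-p(1-a)}\big),\qquad
\|\theta_k-\bar\theta\|=O\big(k^{\frac12-a+\epsilon}+k^{-\frac{(p-1)(1-a)}2}\big),
\end{equation}
the second bound being for $a>1/2$.

\begin{corollary}[The limit is generically Clarke critical]\label{cor:clarke}
Let $\gamma_k=\gamma_0(k+1)^{-a}$ with $a\in(1/2,1]$, and let the mini-batches be as in Assumption~\ref{ass}. For Lebesgue almost every $(\gamma_0,\theta_0,\psi_0)$, almost surely on the event that the run is bounded, $\theta_k$ converges to a point $\bar\theta$ with $0\in\partial\J(\bar\theta)$.
\end{corollary}

Both results are proved in Section~\ref{sec:appli}. We first discuss their scope.

\subsection{Comments on Theorem~\ref{th:main}}

\begin{itemize}
\item On the step-sizes. For every $a\le1/2$ and every $(\alpha,\beta)$, Proposition~\ref{prop:ex} gives bounded runs that almost surely do not converge. Among the schedules $k^{-a}$ with $a\in(0,1]$, convergence is thus guaranteed exactly when $a>1/2$.

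\item On the rates. The exponent $p$ is of \L ojasiewicz type and is not explicit. It plays no role in \eqref{eq:rates} when $a\le p/(p+1)$, and this range always contains $(0,1/2]$. For the schedule $\gamma_0/\sqrt{k+1}$ used in the experiments of \citet{castera}, the loss converges at the rate $O(k^{-1/2+\epsilon})$. The exponents $a$ and $a-1/2$ in \eqref{eq:rates} cannot be improved (Section~\ref{sec:ex}).

\item On the assumptions. We keep the boundedness assumption of \citet{castera}. Their qualitative statement allows any o-minimal structure and steps in $o(1/\log k)$, whereas our stronger conclusions use polynomial boundedness and polynomial decay. The theorem of \citet{dereich} also covers cases that ours does not, such as non-definable \L ojasiewicz functions and drifts that only satisfy an angle condition.

\item On the limit. Corollary~\ref{cor:clarke} combines our theorem with the null-set argument of \citet{bp20} and \citet{bianchi}. We do not claim that the limit is a local minimizer; for SGD this can fail even generically \citep{li}.
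\end{itemize}

\subsection{Preliminary Geometric Results}\label{sec:geo}

We now build the vector fields against which the iteration will be tested. The letter $C$ denotes constants that may change from line to line. In this subsection they never depend on the parameter $\lambda$ of a family.

We rely on two published results. The first is the existence of Lipschitz stratifications \citep{mostowski,par94,nv}, in a form that is uniform in families. We state the special case that we need of \citet[Theorem~1.3.5, with $c=2$ in Definition~1.3.3(3)]{hy}.

\begin{theorem}[Halupczok and Yin]\label{th:hy}
Let $(Y_\lambda)$ be a definable family of closed $d$-dimensional subsets of a Euclidean space. There are a constant $C$ and definable families of closed sets $\emptyset=Y^{-1}_\lambda\subset Y^0_\lambda\subset\dots\subset Y^d_\lambda=Y_\lambda$ such that the following holds for each $\lambda$, which we omit from the notation.

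Each $\oY^j=Y^j\setminus Y^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. For $x\in\oY^j$, let $\Pi_x$ be the orthogonal projection onto $T_x\oY^j$. Call $x_1,\dots,x_l$ (with $l\ge0$) a chain from $x\in\oY^{j_0}$ if each $x_s\in\oY^{j_s}$ is a point of $Y^{j_{s-1}-1}$ nearest to $x$. For every such chain, with $\rho=\dist(x,Y^{j_l-1})\in(0,+\infty]$,
\begin{align}
\|(I-\Pi_x)\Pi_{x_1}\cdots\Pi_{x_l}\|&\le C\|x-x_1\|/\rho&&\text{if }l\ge1,\label{eq:m1}\\
\|(\Pi_x-\Pi_{x'})\Pi_{x_1}\cdots\Pi_{x_l}\|&\le C\|x-x'\|/\rho&&\text{if }x'\in\oY^{j_0},\ \|x-x'\|\le2\dist(x,Y^{j_0-1}).\label{eq:m2}
\end{align}
\end{theorem}

The second result is in \citet[Section~3]{vdd}; see also \citet{ls}.

\begin{theorem}[Hausdorff limits]\label{th:haus}
If a sequence of compact sets of dimension at most $j$, taken from one bounded definable family, converges in the Hausdorff distance, then its limit is definable and has dimension at most $j$.
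\end{theorem}

A vector field on the ambient space is \emph{stratified} if it is tangent to every $\oY^j$. The next lemma is the extension property of \citet[Proposition~1.5]{par88}. We include the proof because we need a uniform constant.

\begin{lemma}[Extension of tangent vectors]\label{lem:ext}
In the setting of Theorem~\ref{th:hy}, let $q\in\oY^j$ and $u\in T_q\oY^j$, and let $\varrho$ be a real number with $0<\varrho\le\dist(q,Y^{j-1})$. There is a stratified $(C\|u\|/\varrho)$-Lipschitz field $V$ with $V(q)=u$.
\end{lemma}

\begin{proof}
On $Y^j$, set $V(x)=\max(0,1-2\|x-q\|/\varrho)\,\Pi_xu$. By \eqref{eq:m2} with $l=0$, this map is $(C\|u\|/\varrho)$-Lipschitz. Extend it to the whole space by Kirszbraun's theorem.

Suppose now that $i>j$ and that $V$ is $L$-Lipschitz and tangent to $\oY^0,\dots,\oY^{i-1}$. The field $V'(x)=\Pi_xV(x)$ on $Y^i$ agrees with $V$ on $Y^{i-1}$. It suffices to show that it is $CL$-Lipschitz, since we can then extend it and proceed by induction on $i$.

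Let $x=x_0\in\oY^i$ and take a maximal chain $x_1,\dots,x_l$ from $x$, so that $l\geq1$ and $Y^{j_l-1}=\emptyset$. Put $u_s=V(x_s)-V(x_{s+1})$ for $s<l$, and $u_l=V(x_l)$. Since $V(x_s)=\Pi_{x_s}V(x_s)$ for $s\ge1$,
\[
V(x)=u_0+\sum_{s=1}^l\Pi_{x_1}\cdots\Pi_{x_s}u_s,\qquad\|u_s\|\le2L\dist(x,Y^{j_s-1})\quad\text{for }s<l.
\]
Apply \eqref{eq:m1} and \eqref{eq:m2} term by term. The term $s=l$ contributes zero, because $\rho=+\infty$ for it. We obtain
\[
\|V'(x)-V(x)\|\le CL\dist(x,Y^{i-1}),\qquad\|(\Pi_x-\Pi_{x'})V(x)\|\le CL\|x-x'\|,
\]
the second bound holding for $x'\in Y^i$ with $\|x-x'\|<\dist(x,Y^{i-1})$. For these $x'$ it gives $\|V'(x)-V'(x')\|\le CL\|x-x'\|$. For the other $x'\in Y^i$, both $x$ and $x'$ lie within $2\|x-x'\|$ of $Y^{i-1}$, and the first bound gives the same conclusion.
\end{proof}

\begin{definition}[Logarithmic field]
Let $g=(g_1,\dots,g_m):\R^d\to\R^m$. A vector field on $\R^d$ is $L$-logarithmic for $g$ if it is $L$-Lipschitz and if, along each of its integral curves $\sigma$, each $g_l\circ\sigma$ is $C^1$ with $|(g_l\circ\sigma)'|\le L|g_l\circ\sigma|$.
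\end{definition}

Estimates of this kind appear in the construction of \citet{par94}. By Gr\"onwall's lemma, the flow of such a field preserves the zero set of each $g_l$. The definition does not change when $g$ is multiplied by a positive constant. This is why the next result needs no uniform bound on the Lipschitz constants.

\begin{proposition}[Existence of logarithmic fields]\label{prop:log}
Let $(g^\lambda)$ be a definable family of Lipschitz maps from $\R^d$ to $\R^m$.
\begin{enumerate}
\item[(a)] Assume that the zero set of each $g^\lambda_1$ is a line directed by a unit vector $u$. There is a definable family of finite sets $Z_\lambda$ such that, for each $q$ on this line and each real $0<\varrho\le\dist(q,Z_\lambda)$, some $(C/\varrho)$-logarithmic field $V$ for $g^\lambda$ satisfies $V(q)=u$.
\item[(b)] Let $(\lambda_\nu)$ be a sequence of parameters and $\mathsf O\subset\R^d$ an open ball. There is a finite partition of $\mathsf O$ into $C^1$ submanifolds $\ms$ with the following property. For each $q\in\ms$ and $u\in T_q\ms$, there are $L>0$ and, along a subsequence, $L$-logarithmic fields $V_\nu$ for $g^{\lambda_\nu}$ such that $V_\nu(q)\to u$.
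\end{enumerate}
\end{proposition}

\begin{proof}
Dividing $g^\lambda$ by one plus its Lipschitz constant, which is definable in $\lambda$, we may assume that $g=g^\lambda$ is $1$-Lipschitz. Let $\Gamma_0\subset\R^{d+m}$ be the graph of $g$. For $1\le l\le m$, let $\Gamma_l$ be the graph of the map obtained from $g$ by replacing $g_l$ with $0$. Apply Theorem~\ref{th:hy} to $Y=\Gamma_0\cup\dots\cup\Gamma_m$, and let $\pr$ be the projection onto $\R^d$.

\emph{Claim: if $\hat V$ is stratified and $L$-Lipschitz, then its flow preserves each $\oY^j$ and each $\Gamma_l$, and the induced field $V(x)=\pr\hat V(x,g(x))$ is $2L$-logarithmic for $g$.}

By Peano's theorem on $\oY^j$ and uniqueness in the ambient space, an integral curve belongs to $\oY^j$ for an open set of times. Since $Y$ is closed and $\R$ is connected, a curve that meets $\oY^j$ stays in it. Next, $\Gamma_l\cap\oY^d$ is closed in $\oY^d$, and it is open in $\oY^d$ by invariance of domain. It is thus preserved by the flow. It is dense in $\Gamma_l$ because $\dim Y^{d-1}<d$, so $\Gamma_l$ is preserved too.

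It follows that the integral curves of $\hat V$ in $\Gamma_0$ are the curves $(\sigma,g\circ\sigma)$, with $\sigma$ an integral curve of $V$. Hence $(g_l\circ\sigma)'=\hat V_{d+l}(\sigma,g\circ\sigma)$. Moreover $\hat V_{d+l}$ vanishes on $\Gamma_l$, since the coordinate $d+l$ does. As $(x,g(x))$ is within $|g_l(x)|$ of $\Gamma_l$, we get $|\hat V_{d+l}(x,g(x))|\le L|g_l(x)|$. This proves the claim.

(a) Let $Z=\pr(Y^0)$. The point $\hat q=(q,g(q))$ lies in some $\oY^j$ with $j\ge1$. By Lemma~\ref{lem:ext} and the claim, each $\hat u\in T_{\hat q}\oY^j$ is the velocity of a curve in the graph of $g$ above the line. So $\pr\hat u\in\R u$ and $\|\hat u\|\le2\|\pr\hat u\|$. Therefore $j=1$, and some such $\hat u$ has $\pr\hat u=u$. Since $\dist(\hat q,Y^0)\ge\varrho$, Lemma~\ref{lem:ext} and the claim give the required field.

(b) Before stratifying, enlarge the family by all the multiples $\epsilon g^\lambda$ with $\epsilon\in(0,1]$. We may then assume that $g^{\lambda_\nu}\to0$ locally uniformly. Let $\mathsf K$ be a closed ball containing $\mathsf O\times\{0\}$ in its interior. Along a subsequence, for each $j$, the sets $Y^j_{\lambda_\nu}\cap\mathsf K$ either are all empty or converge. Call the limit $Y_\infty^j$. By Theorem~\ref{th:haus} it is definable and of dimension at most $j$. Also $Y^d_\infty\supset\mathsf O\times\{0\}$. Partition $\mathsf O$ into finitely many $C^1$ cells $\ms$ such that each $\ms\times\{0\}$ lies in one set $Y^j_\infty\setminus Y^{j-1}_\infty$.

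Fix $q\in\ms$ and $u\in T_q\ms$, and let $\hat q=(q,0)$. There are $\varrho>0$ and points $q_\nu\in Y^j_{\lambda_\nu}$ tending to $\hat q$, with $\dist(q_\nu,Y^{j-1}_{\lambda_\nu})\ge\varrho$ for large $\nu$. Lemma~\ref{lem:ext} extends an orthonormal basis of the tangent space at $q_\nu$ to stratified $(C/\varrho)$-Lipschitz fields $\hat V^1_\nu,\dots,\hat V^j_\nu$. Along a further subsequence they converge locally uniformly to fields $\hat V^1,\dots,\hat V^j$, which are orthonormal at $\hat q$. The flows converge as well, so the flow $\varphi^i$ of $\hat V^i$ preserves $Y^j_\infty$ near $\hat q$ for small times.

Take a $C^1$ curve $\sigma$ in $\ms\times\{0\}$ with $\sigma(0)=\hat q$ and $\sigma'(0)=(u,0)$. Near $s=0$, the continuous map
\[
(s_0,\dots,s_j)\mapsto\varphi^1_{s_1}\circ\dots\circ\varphi^j_{s_j}(\sigma(s_0))=\hat q+s_0(u,0)+\sum_{i=1}^js_i\hat V^i(\hat q)+o(\|s\|)
\]
takes its values in $Y_\infty^j$. Suppose that $(u,0),\hat V^1(\hat q),\dots,\hat V^j(\hat q)$ were independent. By Brouwer's theorem, the orthogonal projection of $Y^j_\infty$ onto their span would then have an interior point, contradicting $\dim Y^j_\infty\le j$. Hence $(u,0)=\sum_ic_i\hat V^i(\hat q)$ for some numbers $c_i$. The fields induced by $\sum_ic_i\hat V^i_\nu$ have the required properties.
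\end{proof}

The next lemma explains the use of these fields: they give an almost constant value to all the generalized gradients near a level set.

\begin{lemma}[Testing generalized gradients]\label{lem:test}
Let $(f,D)$, $\U$ and the manifolds $\M$ be as in Definition~\ref{def:pair}. Let $V=(W,\omega):\R^d\times\R\to\R^d\times\R$ be $L$-logarithmic for a map whose components include $(x,h)\mapsto f(x)-h$ and all the functions $(x,h)\mapsto\dist(x,\M)$. Then
\[|\langle W(x,h),v\rangle-\omega(x,h)|\le L|f(x)-h|\qquad\text{for all }x\in\U,\ v\in D(x),\ h\in\R.\]
\end{lemma}

\begin{proof}
Let $x\in\M$ and let $(x(s),h(s))$ be the integral curve starting at $(x,h)$. Then $x(s)\in\overline\M$ for all $s$. As $\M$ is locally closed, $x(s)\in\M$ for small $|s|$. By \eqref{eq:proj}, the derivative of $f(x(s))-h(s)$ at $s=0$ equals $\langle W(x,h),v\rangle-\omega(x,h)$.
\end{proof}

\subsection{A Descent Inequality at All Time Scales}\label{sec:descent}

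Fix a tame pair $(f,D)$ and an open ball $\U$. Only the values on $\U$ will matter, so we replace $f$ by its composition with the projection onto $\overline\U$, which is definable and globally Lipschitz. Fix also $\delta\in(0,1/2)$, a matrix $R$ and $b>0$ such that
\[\langle Ru,u\rangle\ge2b\|u\|^2\qquad\text{for all }u\in\R^d.\]
In the applications $R=A^{-1}$. There is no randomness in this subsection.

\begin{definition}[Perturbed paths]
Let $\varepsilon>0$. An $\varepsilon$-path is a finite or infinite sequence of points $z_k\in\U$, vectors $v_k\in D(z_k)$ and times $t_k$, with $\gamma_k=t_{k+1}-t_k>0$, such that for all $i<j$ and all $k$,
\begin{gather}
\Big\|R(z_j-z_i)+\sum_{l=i}^{j-1}\gamma_lv_l\Big\|^2\le\varepsilon(t_j-t_i)^{1+\delta},\label{eq:p1}\\
|f(z_{k+1})-f(z_k)|+\|z_{k+1}-z_k\|^2/\gamma_k\le\varepsilon\gamma_k^\delta.\label{eq:p2}
\end{gather}
A path is $\Lambda$-dissipative if it is a $\Lambda$-path and if, for all $i<j$,
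\begin{equation}\label{eq:diss}
f(z_j)-f(z_i)+b\,\frac{\|z_j-z_i\|^2}{t_j-t_i}\le\Lambda(t_j-t_i)^\delta.
\end{equation}
\end{definition}

\begin{theorem}[Descent inequality]\label{th:descent}
There is a constant $C\geq1$, depending only on $f,D,\U,R,b,\delta$, such that every $\varepsilon$-path is $C\varepsilon$-dissipative.
\end{theorem}

We first show that, along a dissipative path, a Lipschitz field can be frozen at its initial value.

\begin{lemma}[A discrete Young estimate]\label{lem:young}
Consider a $\Lambda$-dissipative path and $i<j$. Set
\[\tau=t_j-t_i,\qquad\Omega=f(z_i)-f(z_j)+2\Lambda\tau^\delta,\qquad S_k=\sum_{l=i}^{k-1}\gamma_lv_l.\]
Then $\Omega\ge\Lambda\tau^\delta$. For $i\le k\le j$ and every $L$-Lipschitz map $W:\R^d\to\R^d$,
\begin{gather}
|f(z_k)-f(z_i)|\le\Omega,\qquad\|z_k-z_i\|^2+\|S_k\|^2\le C\tau\Omega,\label{eq:osc}\\
\Big|\sum_{l=i}^{j-1}\gamma_l\langle W(z_l),v_l\rangle-\langle W(z_i),S_j\rangle\Big|\le CL\tau\Omega,\label{eq:young}
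\end{gather}
where $C$ depends only on $R$, $b$ and $\delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:diss} we have $\Omega\ge\Lambda\tau^\delta$, and all the values $f(z_k)$ lie in $[f(z_j)-\Lambda\tau^\delta,f(z_i)+\Lambda\tau^\delta]$, an interval of length $\Omega$. For $k<l$, \eqref{eq:diss} and \eqref{eq:p1} give
\begin{equation}\label{eq:block}
\|z_l-z_k\|^2+\|S_l-S_k\|^2\le C(t_l-t_k)\,\Omega_{kl},\qquad\Omega_{kl}=f(z_k)-f(z_l)+2\Lambda(t_l-t_k)^\delta\ge0.
\end{equation}
Since $\Omega_{kl}\le3\Omega$, this proves \eqref{eq:osc}.

For $m\ge0$, consider the grid of times $t_i+s2^{-m}\tau$, $s=0,\dots,2^m$. For each grid time, select the last index whose time is not larger and the first index whose time is not smaller. The selected indices cut $[i,j]$ into a family $\mathcal P_m$ of at most $2^{m+1}$ blocks $[k,l]$, and $\mathcal P_{m+1}$ refines $\mathcal P_m$. If $l\ge k+2$, then $(t_k,t_l)$ contains no grid time. Such a block lasts at most $2^{-m}\tau$, and it is cut into at most three blocks of $\mathcal P_{m+1}$.

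Let $I_m=\sum_{[k,l]\in\mathcal P_m}\langle W(z_k),S_l-S_k\rangle$. The left-hand side of \eqref{eq:young} equals $|I_m-I_0|$ for large $m$. Cutting one block changes the sum by at most $L\sum(\|z_l-z_k\|^2+\|S_l-S_k\|^2)$, where $[k,l]$ runs over its two or three pieces. We use \eqref{eq:block}, then telescoping and the concavity of $s\mapsto s^\delta$:
\[
|I_{m+1}-I_m|\le CL2^{-m}\tau\sum_{[k,l]\in\mathcal P_{m+1}}\Omega_{kl}\le CL2^{-m}\tau\big(\Omega+2\Lambda\tau^\delta2^{(m+2)(1-\delta)}\big)\le CL\tau\Omega\,2^{-m\delta}.
\]
Summing over $m$ gives \eqref{eq:young}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:descent}]
It is enough to consider finite paths. Suppose that the result is false. There is then a sequence of finite $\varepsilon$-paths, indexed by $\nu$, for which the smallest constant $\Lambda$ in \eqref{eq:diss} satisfies $\Lambda/\varepsilon\to\infty$.

\emph{Step 1: rescaling a worst window.} Restrict each path to a window $[i,j]$ on which \eqref{eq:diss} is an equality. Put $\tau=t_j-t_i$, $H=\Lambda\tau^\delta+\|z_j-z_i\|^2/\tau$ and $\rho=\sqrt{\tau H}$. Replace $t_k$, $z_k$, $v_k$ and $f$ by
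\[
\frac{t_k-t_i}\tau,\qquad\frac{z_k-z_i}\rho,\qquad\frac\rho Hv_k,\qquad f_\nu(x)=\frac{f(z_i+\rho x)-f(z_i)}H,
\]
and transform $\U$, $D$ and the manifolds $\M$ accordingly. Formula \eqref{eq:proj} is preserved. So are \eqref{eq:p1}--\eqref{eq:diss}, with $\varepsilon$ and $\Lambda$ multiplied by $\tau^\delta/H$.

We obtain $\varepsilon_\nu$-paths on the time interval $[0,1]$, with $\varepsilon_\nu\to0$, which satisfy \eqref{eq:diss} with constants $\Lambda_\nu\in(0,1]$. In particular they are $1$-dissipative for large $\nu$. They start at $0$, where $f_\nu(0)=0$, and end at points $e_\nu$ such that
\[\Lambda_\nu+\|e_\nu\|^2=1,\qquad f_\nu(e_\nu)=\Lambda_\nu-b\|e_\nu\|^2.\]
By \eqref{eq:osc}, $|f_\nu(z_k)|\le b+2$. Hence $\|z_l-z_k\|^2\le C|t_l-t_k|$ by \eqref{eq:diss}. Along a subsequence, $e_\nu\to e$, $\Lambda_\nu\to\Lambda_\infty$, and the piecewise affine interpolations of the paths converge uniformly.

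\emph{Step 2: first passage times.} Let $\eta=(\Lambda_\infty+b\|e\|^2)/2>0$ and
\[G(t,x,h)=h+4b\langle e,x\rangle-(2b\|e\|^2+\eta)\,t.\]
The quantity $G(t_k,z_k,f_\nu(z_k))$ starts at $0$, and its final value tends to $\eta$. By \eqref{eq:p2} it increases by at most $\varepsilon_\nu+4b\sqrt{\varepsilon_\nu}$ in one step. For $y\in(0,\eta/2)$, let $k_\nu(y)$ be the first index at which it is at least $y$.

The maps $y\mapsto t_{k_\nu(y)}$ are nondecreasing. By Helly's theorem, they converge pointwise along a subsequence to a nondecreasing map $t(y)$. Then $z_{k_\nu(y)}$ converges to a point $x(y)$, and $f_\nu(z_{k_\nu(y)})$ converges to the number $h(y)$ defined by $G(t(y),x(y),h(y))=y$. For $y<y'$, write $\Delta t,\Delta x,\Delta h$ for the increments from $y$ to $y'$. We have $\Delta h\le(\Delta t)^\delta$, $\|\Delta x\|^2\le C\Delta t$ and
\begin{equation}\label{eq:G}
0<y'-y=\Delta h+4b\langle e,\Delta x\rangle-(2b\|e\|^2+\eta)\Delta t.
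\end{equation}
In particular $\Delta t>0$.

The functions $f_\nu(x)-h$, together with the distances from $x$ to the rescaled manifolds, belong to one definable family of Lipschitz maps on $\R^{d+1}$, with parameter $(z_i,\rho,H)$. Apply Proposition~\ref{prop:log}(b) with a ball containing all the points $q(y)=(x(y),h(y))$. One manifold $\ms$ of the partition contains $q(y)$ for uncountably many $y$. A set of reals has only countably many points that are isolated from the right, and $t(\cdot)$ has only countably many discontinuities. We can therefore fix a continuity point $y$ of $t(\cdot)$ and a sequence $y'\downarrow y$ such that $q=q(y)$ and all the $q(y')$ belong to $\ms$. Along this sequence $\Delta t\to0$ and $\Delta x\to0$, and $\Delta h\to0$ by \eqref{eq:G}.

\emph{Step 3: the limit equation.} Let $(u,\bar\omega)\in T_q\ms$, and let $V_\nu=(W_\nu,\omega_\nu)$ be $L$-logarithmic fields with $V_\nu(q)\to(u,\bar\omega)$ along a subsequence. Fix $y'$. We now use the notation of Lemma~\ref{lem:young} for the $\nu$-th rescaled path, with $\Lambda=1$, $i=k_\nu(y)$ and $j=k_\nu(y')$. Let $h_\nu=f_\nu(z_i)$. By Lemma~\ref{lem:test} and \eqref{eq:osc},
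\[|\langle W_\nu(z_k,h_\nu),v_k\rangle-\omega_\nu(z_i,h_\nu)|\le CL\big(\Omega+\sqrt{\tau\Omega}\big)\qquad\text{for }i\le k<j.\]
Multiply by $\gamma_k$, sum, and apply \eqref{eq:young} to $W_\nu(\cdot,h_\nu)$:
\[|\langle W_\nu(z_i,h_\nu),S_j\rangle-\tau\,\omega_\nu(z_i,h_\nu)|\le CL\tau\big(\Omega+\sqrt{\tau\Omega}\big).\]
As $\nu\to\infty$, we have $(z_i,h_\nu)\to q$, $\tau\to\Delta t$ and $\Omega\to\bar\Omega=2(\Delta t)^\delta-\Delta h$. Also $S_j\to-R\Delta x$ by \eqref{eq:p1}. With $\zeta=\Delta x/\Delta t$, this gives
\[|\langle u,R\zeta\rangle+\bar\omega|\le CL\big(\bar\Omega+\sqrt{\bar\Omega\Delta t}\big).\]
The right-hand side tends to $0$ as $y'\downarrow y$. So the linear forms $(u,\bar\omega)\mapsto\langle u,R\zeta\rangle+\bar\omega$ on $T_q\ms$ tend to $0$ pointwise, and hence in norm.

\emph{Step 4: contradiction.} Step 3 shows that $(0,1)\notin T_q\ms$, so $|\bar\omega|\le C\|u\|$ on $T_q\ms$. Let $\chi=\Delta h/\Delta t$. Since $\ms$ is a $C^1$ submanifold, the distance from $(\zeta,\chi)$ to $T_q\ms$ is $o(\|(\zeta,\chi)\|)$ as $y'\downarrow y$. In particular $|\chi|=O(\|\zeta\|)$. Evaluating the linear forms at the projection of $(\zeta,\chi)$ onto $T_q\ms$, we find
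\[\langle\zeta,R\zeta\rangle+\chi=o(1+\|\zeta\|^2).\]
Dividing \eqref{eq:G} by $\Delta t$ now yields
\[0<\chi+4b\langle e,\zeta\rangle-2b\|e\|^2-\eta\le-2b\|\zeta-e\|^2-\eta+o(1+\|\zeta\|^2).\]
The right-hand side is negative when $y'$ is close to $y$, a contradiction.
\end{proof}

\section{From Descent to Convergence Rates}\label{sec:rates}

Theorem~\ref{th:descent} bounds displacements in terms of the energy. It remains to show that the energy converges fast enough. We keep the setting of Section~\ref{sec:descent}.

\subsection{A \L ojasiewicz Property for Perturbed Paths}

The usual \L ojasiewicz inequality bounds each subgradient from below. This says little about an oscillating sequence, whose subgradients may cancel on average \citep{bpr}. The following version takes these cancellations into account.

\begin{proposition}[Forced decrease]\label{prop:kl}
Let $\bar f\in\R$. There are $\kappa\in(0,1/2)$ and $H_0\in(0,1]$, depending only on $f,D,\U,\bar f$, and $c\in(0,1]$, depending also on $R,b,\delta$, with the following property. For every $\Lambda$-dissipative path and all $i<j$ such that $H=|f(z_i)-\bar f|\in(0,H_0]$, with $\tau=t_j-t_i$,
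\[f(z_j)-f(z_i)\le2\Lambda\tau^\delta-c\min\big\{1/\tau,\ H,\ \tau H^{2-2\kappa}\big\}.\]
\end{proposition}

\begin{proof}
We may assume that $\bar f=0$. For $x_0\in\R^d$ and $\mu>0$, consider the map on $\R^d\times\R$ with components $\|x-x_0\|$, $f(x)/\mu-h$ and all the $\dist(x,\M)$. Its first component vanishes exactly on the line $\{x_0\}\times\R$. Apply Proposition~\ref{prop:log}(a), and let $Z'_{x_0,\mu}\subset\R$ be the projection of the resulting finite set onto the $h$-axis. These sets have bounded cardinality. So there is $\varrho>0$, independent of $(x_0,\mu)$, such that every interval of length $1$ contains a point at distance at least $\varrho$ from $Z'_{x_0,\mu}$. Let $L=C/\varrho$ be the constant given by the proposition, and define
\[
\mathsf G=\big\{(x_0,s)\ \big|\ \text{there is }\mu>0\text{ with }1\le|s|/\mu\le2\text{ and }\dist(s/\mu,Z'_{x_0,\mu})\ge\varrho\big\}.
\]

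This set is definable. For a fixed $x_0$, the set $\{s\mid(x_0,s)\in\mathsf G\}$ meets $[\mu,2\mu]$ and $[-2\mu,-\mu]$ for every $\mu>0$. Being a finite union of points and intervals, it contains all small $s\ne0$. Applying this to the points of arbitrarily fine finite nets of $\U$, we see that the definable function
\[\phi(s)=\sup_{z\in\U}\dist\big(z,\{x_0\mid(x_0,s)\in\mathsf G\}\big)\]
tends to $0$ as $s\to0$, $s\neq0$. Choose $\kappa\in(0,1/2)$ and $H_0\in(0,1]$ such that $LH_0^\kappa\le1/4$ and $\phi(s)<|s|^\kappa$ for $0<|s|\le H_0$.

Now let $s=f(z_i)$. Pick $x_0$ with $\|x_0-z_i\|\le H^\kappa$ and $(x_0,s)\in\mathsf G$, and a corresponding $\mu\ge H/2$. There is an $L$-logarithmic field equal to $(0,1)$ at $(x_0,s/\mu)$. Let $W(x)$ be its first component at $(x,s/\mu)$. Then $\|W(z_i)\|\le LH^\kappa$, and Lemma~\ref{lem:test} for $(f/\mu,D/\mu)$ gives
\[\langle W(x),v\rangle\ge\mu(1-L\|x-x_0\|)-L|f(x)-s|\qquad\text{for }x\in\U,\ v\in D(x).\]

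Let $\Omega$ be as in Lemma~\ref{lem:young}; we must bound it from below. If $\|z_k-z_i\|>1/(4L)$ for some $k\in[i,j]$, then $\Omega\ge c/\tau$ by \eqref{eq:osc}. Otherwise $\langle W(z_k),v_k\rangle\ge H/4-L\Omega$ for all these $k$, and Lemma~\ref{lem:young} gives
\[\tau(H/4-L\Omega)\le CLH^\kappa\sqrt{\tau\Omega}+CL\tau\Omega.\]
Thus $H\le C(\Omega+H^\kappa\sqrt{\Omega/\tau})$, so that $\Omega\ge cH$ or $\Omega\ge c\tau H^{2-2\kappa}$.
\end{proof}

\subsection{A General Convergence Result}

The next theorem covers SGD when $A=I$, and the deterministic subgradient method when moreover $\xi_k=0$.

\begin{theorem}\label{th:gen}
Let $(f,D)$ be a tame pair on $\R^d$ and $\U$ an open ball. There exists $p>1$ with the following property. Let $A$ be a matrix with $\langle Au,u\rangle>0$ for all $u\ne0$, let the step-sizes be as in Assumption~\ref{ass}, and let
\[z_{k+1}=z_k-\gamma_kA(v_k+\xi_k),\qquad v_k\in D(z_k),\]
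where $(\xi_k\mathbf 1_{z_k\in\U})$ is a uniformly bounded martingale difference sequence. Then, almost surely on the event that $z_k\in\U$ for all $k$, the accumulation points of $(z_k)$ are $D$-critical and $f(z_k)$ has a limit $\bar f$. Moreover, for every $r\in(0,p]$ with $r<a/(1-a)$, there is a random constant $C$ such that for all large $k$,
\begin{equation}\label{eq:gen}
|f(z_k)-\bar f|\le Ct_k^{-r},\qquad\|z_j-z_k\|^2\le C(t_j-t_k)\,t_k^{-r}\quad\text{whenever }t_k\le t_j\le3t_k.
\end{equation}
If $r>1$, then $z_k$ converges to a point $\bar z$ and $\|z_k-\bar z\|=O(t_k^{-(r-1)/2})$.
\end{theorem}

\begin{proof}
Let $R=A^{-1}$, which satisfies $\langle Ru,u\rangle\ge2b\|u\|^2$ for some $b>0$. By the Azuma--Hoeffding inequality, a union bound over at most $4^m$ pairs and the Borel--Cantelli lemma, almost surely on our event, for all large $m$,
\begin{equation}\label{eq:azuma}
\Big\|\sum_{k=i}^{j-1}\gamma_k\xi_k\Big\|^2\le Cm\sum_{k=i}^{j-1}\gamma_k^2\qquad\text{for }2^m\le i<j\le2^{m+1}.
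\end{equation}
We fix such a run. All indices below are large; in particular $\gamma_k\le1$. Let $\bar f=\liminf f(z_k)$ and $f_k=f(z_k)-\bar f$. Take $\kappa$ and $H_0$ from Proposition~\ref{prop:kl}, and set $p=1/(1-2\kappa)$. Step 4 removes the dependence of $p$ on the run. Given $r$ as in the statement, choose $\delta\in(0,1/2)$ such that
\[(1-2\delta)\,\frac a{1-a}\ge r+\delta(1+r).\]

\emph{Step 1: the tails are dissipative.} The right-hand side of \eqref{eq:azuma} is at most $Cm2^{-ma(1-\delta)}(t_j-t_i)^{1+\delta}$. Cut an arbitrary window at the powers of $2$ and add the square roots of these bounds. This shows that $(z_k)_{k\ge i}$ satisfies \eqref{eq:p1} with $\varepsilon=Ci^{-a(1-2\delta)}$. It also satisfies \eqref{eq:p2}, whose left-hand side is $O(\gamma_k)$. Since $t_i=O(i^{1-a})$, Theorem~\ref{th:descent} shows that $(z_k)_{k\ge i}$ is $\Lambda_i$-dissipative with
\[\Lambda_i=Ct_i^{-r-\delta(1+r)}.\]
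With $c$ from Proposition~\ref{prop:kl}, let $\eta_i=(16\Lambda_i/c)^{1/(1+\delta)}$. This sequence decreases, and $\Lambda_i\le\eta_i=O(t_i^{-r})$.

\emph{Step 2: decrease above the noise level.} Suppose that $\eta_i\le|f_i|\le H_0$. Let $i^+$ be the first index with $\tau=t_{i^+}-t_i\ge|f_i|^{-1/p}$. Then $\tau\le2|f_i|^{-1/p}\le2/|f_i|$. So the minimum in Proposition~\ref{prop:kl} is at least $|f_i|/2$, while $\Lambda_i\tau^\delta\le2\Lambda_i|f_i|^{-\delta}\le c|f_i|/8$. That proposition and \eqref{eq:diss} give
\begin{equation}\label{eq:dec}
f_{i^+}\le f_i-\tfrac c4|f_i|,\qquad f_k\le f_i+|f_i|\quad\text{for }i\le k\le i^+.
\end{equation}
We deduce that, for some constant $C_1$,
\begin{equation}\label{eq:run}
\text{if }f_l\le H_0\text{ and }\min_{l\le j\le k}f_j>H\ge\eta_l,\quad\text{then }f_k\le2f_l\text{ and }t_k-t_l\le C_1H^{-1/p}.
\end{equation}
Indeed, set $l_0=l$ and $l_{s+1}=l_s^+$, until $l_m\le k<l_{m+1}$. By \eqref{eq:dec}, $f_k\le2f_{l_m}\le2f_l$, and $f_{l_s}\ge(1-c/4)^{s-m}H$ for $s\le m$. The durations $t_{l_{s+1}}-t_{l_s}\le2f_{l_s}^{-1/p}$ are therefore bounded by the terms of a geometric series. Next,
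\begin{equation}\label{eq:trap}
\text{if }\eta_i\le H\le H_0/2\text{ and }\min_{i\le j\le k}f_j\le H,\quad\text{then }f_k\le4H.
\end{equation}
To see this, take the last $j\le k$ with $f_j\le H$. If $j<k$, then $f_{j+1}\le H+\Lambda_i\le2H$, and \eqref{eq:run} applies with $l=j+1$.

\emph{Step 3: the values.} Since $\liminf f_k=0$, \eqref{eq:trap} implies that $f_k\to0$. If $f_i\le-\eta_i$ for some large $i$, then \eqref{eq:dec} gives $f_{i^+}\le f_i\le-\eta_{i^+}$, and iterating contradicts $f_k\to0$. Hence $f_i>-\eta_i$.

For the upper bound, given $k$, let $i$ be the first index with $t_i\ge t_k/2$, and let
\[H=\max\big\{\eta_i,\ (2C_1/(t_k-t_i))^p\big\}=O(t_k^{-r}).\]
Since $C_1H^{-1/p}<t_k-t_i$, \eqref{eq:run} shows that $\min_{i\le j\le k}f_j\le H$. Then $f_k\le4H$ by \eqref{eq:trap}. This proves the first bound in \eqref{eq:gen}.

\emph{Step 4: the iterates.} For $t_k<t_j\le3t_k$, inequality \eqref{eq:diss} gives
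\[b\|z_j-z_k\|^2\le(t_j-t_k)\big(|f_k|+|f_j|+\Lambda_k(2t_k)^\delta\big)\le C(t_j-t_k)\,t_k^{-r},\]
which is the second bound in \eqref{eq:gen}. Let $j$ be the first index with $t_j\ge t_k+1$. The points $z_k,\dots,z_j$ lie within $O(t_k^{-r/2})$ of $z_k$, and by \eqref{eq:p1} a convex combination of $v_k,\dots,v_{j-1}$ has norm $O(t_k^{-r/2})$. Since $D$ is upper semicontinuous with compact convex values, every accumulation point is $D$-critical. In particular $\bar f$ is one of the finitely many $D$-critical values of $f$ on $\overline\U$. The smallest of the corresponding exponents $p$ is valid for all runs.

Finally, let $r>1$. Set $k_0=k$, and let $k_{s+1}$ be the first index with $t_{k_{s+1}}\ge2t_{k_s}$. By \eqref{eq:gen},
\[\sup_{j\ge k}\|z_j-z_k\|\le C\sum_{s\ge0}(2^st_k)^{-(r-1)/2}=O\big(t_k^{-(r-1)/2}\big).\]
So $(z_k)$ is a Cauchy sequence and converges at the stated rate.
\end{proof}

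\subsection{Application to INNA}\label{sec:appli}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\bar v_k=\mathbb E[v_k\mid\F_k]$. For every $u\in\R^P$,
\[\langle u,v_k\rangle\le\sum_{n=1}^N\mathbf 1_{n\in\mb_k}\max_{v\in D_n(\theta_k)}\langle u,v\rangle.\]
Take conditional expectations, for $u$ in a countable dense set. Since $D\J(\theta_k)$ is convex and compact, we get $\bar v_k\in\pi D\J(\theta_k)$ almost surely. Consider the tame pair
\[
f(\theta,w)=\pi\J(\theta)+\frac{\|w\|^2}{2(1+\alpha\beta)},\qquad D(\theta,w)=\pi D\J(\theta)\times\Big\{\frac w{1+\alpha\beta}\Big\}.
\]
Up to a constant factor, $f$ is the Lyapunov function used by \citet{castera}, after \citet{alvarez}, for the loss $\pi\J$. Let $\U$ be a ball that contains $(\theta,w)$ whenever $\|(\theta,\psi)\|\le M$. By \eqref{eq:A}, Theorem~\ref{th:gen} applies with $\xi_k=(v_k-\bar v_k,0)$.

It gives the criticality of the accumulation points. Let $j$ be the first index with $t_j\ge t_k+1$. Since $\psi_k-\psi_j=\sum_{l=k}^{j-1}\gamma_lw_l$, \eqref{eq:gen} yields
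\[\|w_k\|\le\|\psi_j-\psi_k\|+\max_{k\le l<j}\|w_l-w_k\|=O(t_k^{-r/2}).\]
Together with the rate for $f(z_k)$, this proves (i). If $a>1/2$, then $a/(1-a)>1$, so we can take $r>1$. The last part of Theorem~\ref{th:gen} then gives (ii), and $w_k\to0$ means that $\bar\psi=(1-\alpha\beta)\bar\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clarke}]
By cell decomposition and \eqref{eq:proj}, there is an open set $\mathsf O\subset\R^P$ of full measure on which each $\J_n$ is $C^2$ and $D_n=\{\nabla\J_n\}$. On $\mathsf O\times\R^P$, one step with mini-batch $\mb$ and step-size $\gamma$ is a $C^1$ map of the form $\mathrm{id}-\gamma\Phi_\mb$. At each point, its Jacobian determinant is a nonzero polynomial in $\gamma$. By Fubini's theorem, for almost every $\gamma_0$, each of the maps $\mathrm{id}-\gamma_k\Phi_\mb$ is a local diffeomorphism on an open set of full measure. Preimages of null sets under these maps are then null.

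There are countably many finite sequences of mini-batches. So for almost every initial point, $\theta_k\in\mathsf O$ for all $k$, whatever the mini-batches. In that case $\bar v_k=\pi\nabla\J(\theta_k)\in\pi\partial\J(\theta_k)$. The previous proof applies with $\partial\J$ in place of $D\J$, for every integer $M$.
\end{proof}

\section{Examples}\label{sec:ex}

We show on one-dimensional convex problems that the exponents are sharp. Here $D_n=\partial\J_n$, and $\alpha,\beta>0$ are arbitrary. When $N=2$, the mini-batches are independent uniform singletons, and we set $\epsilon_k=1$ if $\mb_k=\{1\}$ and $\epsilon_k=-1$ otherwise. By \eqref{eq:inna} and \eqref{eq:w}, the variable $s_k=\alpha\theta_k-w_k$ satisfies $s_{k+1}=s_k-\gamma_kv_k$.

\subsection{Sharpness of the Step-size Exponent}

\begin{proposition}\label{prop:ex}
Let $\J_1(\theta)=\theta+2\dist(\theta,[-1,1])$ and $\J_2(\theta)=-\theta+2\dist(\theta,[-1,1])$. Assume that $\gamma_k\to0$ and $\sum_k\gamma_k^2=\infty$. For every initial point, the iterates of INNA are bounded by a deterministic constant, and almost surely $(\theta_k)$ does not converge.
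\end{proposition}

\begin{proof}
Since $|v_k|\le3$ and $\gamma_k\to0$, \eqref{eq:w} shows that $|w_k|\le C$. If $|s_k|>\alpha+C$, then $|\theta_k|>1$ and $s_k,\theta_k,v_k$ have the same sign, so $|s_{k+1}|\le\max(|s_k|,3\gamma_k)$. Hence $(s_k)$ is bounded, and so are the iterates.

Almost surely, the partial sums of $\sum_k\gamma_k\epsilon_k$ are unbounded above and below. If $\theta_k$ had a limit larger than $-1$, then $v_k\ge\epsilon_k$ for large $k$, and $(s_k)$ would be unbounded below. A limit smaller than $1$ is excluded in the same way.
\end{proof}

\subsection{Sharpness of the Rates}

Let $\gamma_k=\gamma_0(k+1)^{-a}$. Take first $N=1$ and $\J(\theta)=|\theta|$, with $v_k=1$ if $\theta_k\ge0$ and $v_k=-1$ otherwise. The iterates are bounded as above, so $\bar\J=0$ and $w_k\to0$ by Theorem~\ref{th:main}. For large $k$,
\[\J(\theta_k)+\J(\theta_{k+1})\ge|\theta_{k+1}-\theta_k|\ge\beta\gamma_k/2.\]
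The error on the values is therefore not $o(k^{-a})$.

Take next $\J_1(\theta)=\theta$, $\J_2(\theta)=-\theta$ and $a>1/2$. The run is almost surely bounded, and $s_k-\lim_ls_l=\sum_{l\ge k}\gamma_l\epsilon_l$. By the central limit theorem, this quantity multiplied by $k^{a-1/2}$ converges in law to a non-degenerate Gaussian variable. By Fatou's lemma, the product tends to $0$ with probability zero. So, almost surely, the distance from $(\theta_k,\psi_k)$ to its limit is not $o(k^{1/2-a})$.

\section{Conclusion}

On the usual deep learning losses, bounded runs of mini-batch INNA and SGD with step-sizes $k^{-a}$ converge to a single critical point for every $a\in(1/2,1]$, and no smaller exponent guarantees this. For slower decays the loss still converges at almost the speed of the step-size. Both facts follow from Theorem~\ref{th:descent}, which is deterministic and sees the perturbations only through their partial sums and the size of single steps. We leave two questions open: whether $\sum_k\gamma_k^2<\infty$ can replace the polynomial decay, and whether the iterates converge in o-minimal structures that are not polynomially bounded, where Lipschitz stratifications may fail to exist.

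\end{document}
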